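# The exact adaptive separation constant for Hölder alternatives in the discrete regression scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed with noise at $n$ equispaced points of $[0,1]$. We test whether it lies in a given, possibly nonparametric, class. The alternatives are Hölder functions of unknown smoothness $\beta$ and unknown radius $C$, separated from that class in the $L_2$-norm. Gayraud and Pouet (2005) obtained the adaptive rate of testing with unspecified constants. We match the constants of the upper and lower bounds: the critical distance is

$$C^{\frac1{4\beta+1}}\Big(\frac{2\sqrt{\log\log n}}{nI\sqrt{\kappa_\beta}}\Big)^{\frac{2\beta}{4\beta+1}},$$

where $I$ is the Fisher information of the errors and $\kappa_\beta$ is the value of an extremal problem over stationary processes with Hölder paths. One test, free of $\beta$, of $C$ and of the error law, achieves this distance for all centered errors with finite variance. The lower bound holds for regular error laws, including every law with a Gaussian component. The entropy exponent allowed for the null hypothesis cannot be increased.

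*Mathematics Subject Classification:* 62G10, 62G08; Secondary 62C20

*Key words or phrases:* Adaptive testing – Exact separation constant – Hölder class – Composite null hypothesis – Fisher information

## 1. Introduction

The minimax approach to checking a regression model asks how far the regression function must be from the model for the departure to be detected. For alternatives of smoothness $\beta$ and the $L_2$-distance, the order of this distance is $n^{-2\beta/(4\beta+1)}$ (Ingster 1993). If $\beta$ is unknown, $n$ must be replaced by $n/\sqrt{\log\log n}$ (Spokoiny 1996). Adaptive tests of parametric regression models are given by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005). Gayraud and Pouet (2005) treat Hölder alternatives and a null hypothesis restricted through its entropy. Their errors have a fourth moment and satisfy a tail condition tied to that entropy. Their upper bound holds for a large enough multiple of the rate, and their lower bound, for Gaussian errors, holds for a small enough multiple.

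Exact constants are known in two other situations. The first is that of ellipsoids and related bodies in sequence space. Ermakov (1990) found the constant for Sobolev ellipsoids. Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013) give non-adaptive extensions to regression, the latter for null hypotheses defined by a quadratic functional. The results closest to ours are those of Ingster and Suslina (2003, Chapter 7), who obtain the exact adaptive constant when the smoothness is unknown, and of Ji and Nussbaum (2017), who also adapt to the radius of the ellipsoid. Both concern a simple null hypothesis in Gaussian white noise. The second situation is that of Hölder classes with the supremum norm as the distance: see Lepski and Tsybakov (2000), Dümbgen and Spokoiny (2001), and Rohde (2008), whose lower bound involves the Fisher information of the errors.

Neither method covers Hölder classes with the $L_2$-distance. A Hölder ball is not described exactly by the sizes of its coefficients in a Fourier or wavelet basis, and passing to an equivalent norm changes the constant. To our knowledge, no exact constant has been published for this problem, even for a simple null hypothesis and Gaussian errors.

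This paper determines the exact adaptive constant in the framework of Gayraud and Pouet (2005), for all $\beta>1/4$. Neither the composite null hypothesis nor ignorance of the radius and of the error law changes it. We also remove the fourth moment, the tail condition and the link between tails and entropy. The main new step is to attach a stationary process to any sequence of alternatives. The covariance of this process selects the kernel of the test, and the process whose covariance has the smallest $L_2$-norm provides the least favorable prior.

Section 2 presents the framework and Section 3 the test. The results are stated in Section 4 and discussed in Section 5. They are proved in Section 6, and the lemmas are proved in the Appendix.

## 2. Model and adaptive minimax framework

We observe

$$Y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

where the $\xi_i$ are i.i.d. with unknown law $P$.

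Write $\beta=\ell+\alpha$ with $\ell$ an integer and $0<\alpha\le1$. A function $g$ belongs to $H(\beta,L)$ on an interval if $|g^{(\ell)}(x)-g^{(\ell)}(y)|\le L|x-y|^\alpha$ on that interval. The class $\Sigma(\beta,C,M)$ consists of the functions in $H(\beta,C)$ on $[0,1]$ with $\|f\|_\infty\le M$ and, if $\beta>1$, $\|f'\|_\infty\le M$. The smoothness ranges over $\mathcal T=[\beta_\star,\beta^\star]$, where $1/4<\beta_\star<\beta^\star<\infty$.

Given a nonempty class $\mathcal F_0$, we test $f\in\mathcal F_0$ against the sets

$$\Lambda_\beta(\rho)=\Big\{f\in\Sigma(\beta,C,M):\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2\ge\rho\Big\}.$$

For a test $\Delta$, a set $\mathcal T'\subset\mathcal T$ and a function $\rho$ of $\beta$, put

$$\mathcal R_n(\Delta,\mathcal T',\rho)=\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\Delta=1)+\sup_{\beta\in\mathcal T'}\ \sup_{f\in\Lambda_\beta(\rho(\beta))}\mathbb P_f(\Delta=0).$$

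Let $t_n=\sqrt{\log\log n}$ and $v_n(\beta)=(t_n/n)^{2\beta/(4\beta+1)}$.

**Definition 1.** *A function $A$ of $\beta$ is an exact adaptive separation constant if there are tests $\Delta_n$ such that, for every $\varepsilon\in(0,1)$ and every interval $\mathcal T'\subset\mathcal T$ of positive length,*

$$\mathcal R_n(\Delta_n,\mathcal T,(1+\varepsilon)Av_n)\to0,\qquad \inf_\Delta\mathcal R_n(\Delta,\mathcal T',(1-\varepsilon)Av_n)\to1 .$$

Two such functions agree on any interval of positive length where both are continuous.

The constant involves two quantities. The first is the Fisher information

$$I(P)=\sup\Big\{\frac{(\mathbb E\psi'(\xi_1))^2}{\mathbb E\psi(\xi_1)^2}:\ \psi\in C^1_c(\mathbb R),\ \mathbb E\psi(\xi_1)^2>0\Big\}.\tag{1}$$

It equals $\int p'^2/p$ if $P$ has an absolutely continuous density $p$, and it is infinite otherwise (Huber 1981, Section 4.4).

For the second, let $R_X(t)=\mathbb EX(0)X(t)$ for a strictly stationary process $X$ on $\mathbb R$. Let $\mathcal X_\beta$ be the set of such processes with paths in $H(\beta,1)$ and $R_X(0)=1$. Define

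$$\kappa_\beta=\inf_{X\in\mathcal X_\beta}\int_{\mathbb R}R_X(t)^2\,dt.\tag{2}$$

For $0<I<\infty$, set

$$A(\beta,C,I)=C^{\frac1{4\beta+1}}\Big(\frac{2}{I\sqrt{\kappa_\beta}}\Big)^{\frac{2\beta}{4\beta+1}},\qquad \rho_n(\beta)=A(\beta,C,I)\,v_n(\beta).$$

Equivalently,

$$nI\sqrt{\kappa_\beta}\;C^{-1/(2\beta)}\rho_n(\beta)^{2+1/(2\beta)}=2t_n.\tag{3}$$

## 3. Test procedure

For $z\in\mathbb R^n$, let $\bar z=n^{-1}\sum z_i$ and $\|z\|_n^2=n^{-1}\sum z_i^2$. Where needed, a function is identified with the vector of its values at the $x_i$. For a kernel $K$ and a bandwidth $h$, put

$$Q_{K,h}(z)=\frac1{n^2h}\sum_{i\ne j}K\Big(\frac{x_i-x_j}h\Big)z_iz_j .$$

*Kernels.* Enumerate the nonzero, even, continuous, compactly supported, piecewise linear functions with finitely many rational knots and rational values at the knots. Normalize them in $L_2(\mathbb R)$ and call them $K_1,K_2,\dots$ Let $\mathcal K_n$ consist of those $K_j$, $j\le t_n$, which vanish outside $[-t_n,t_n]$ and whose supremum norm and Lipschitz constant are at most $t_n$.

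*Scores.* Fix $\psi_1,\psi_2,\dots$ in $C^2_c(\mathbb R)$, bounded by one, whose multiples are dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. The supremum in (1) may be restricted to this sequence. Let $\Psi_n=\{\psi_j:j\le t_n\}$.

*Bandwidths.* Let $\mathcal H_n$ be the set of powers of two in $[n^{-1}\log n,\,1/\log n]$. Let $\mathcal B$ consist of $\beta^\star$ and the integers in $[1,\beta^\star]$. Call $h$ *special* if $|\log h+\frac2{4b+1}\log n|\le t_n$ for some $b\in\mathcal B$. The threshold is

$$\lambda_n(h)=\begin{cases}\sqrt{t_n}&\text{if $h$ is special},\\ 2t_n+\sqrt{t_n}&\text{otherwise.}\end{cases}$$

For $f_0\in\mathcal F_0$ and $z_i=\psi(Y_i-f_0(x_i))$, define

$$T_0(f_0)=\frac{\max_{k\le n}\big|\sum_{i\le k}(Y_i-f_0(x_i))\big|}{\sqrt n\log n},\qquad T_{K,\psi,h}(f_0)=\frac{n\sqrt h\;Q_{K,h}(z-\bar z\mathbf 1)}{\lambda_n(h)\,(\|z\|_n^2+1/t_n)}.$$

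Let $T(f_0)$ be the maximum of $T_0(f_0)$ and of the $T_{K,\psi,h}(f_0)$ over $\mathcal K_n\times\Psi_n\times\mathcal H_n$. The test is

$$\Delta_n=\mathbb I\Big\{\inf_{f_0\in\mathcal F_0}T(f_0)\ge1\Big\}.\tag{4}$$

It depends only on $\mathcal F_0$ and $\beta^\star$. It is measurable, because an infimum of continuous functions is upper semicontinuous.

The null hypothesis is thus accepted when one of its members leaves residuals that resemble noise, a principle used for instance by Davies and Kovac (2001). The statistic $T_0$ discards every $f_0$ that is not uniformly close to $f$, so that $\psi$ acts almost linearly on the remaining differences $f-f_0$. The threshold $2t_n$ is the price of trying about $\log n$ bandwidths. Trying $t_n^2$ pairs $(K,\psi)$ as well does not change this price to first order, so neither the best kernel nor the best score has to be estimated.

The special bandwidths serve the values of $\beta$ at or just below a point of $\mathcal B$. There the local Hölder constant of $f-f_0$ may exceed $C$. These bandwidths are few, which permits a lower threshold.

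## 4. Assumptions and results

We use the following assumptions.

**(A1.Sup)** The law $P$ has mean zero and finite variance $\sigma^2>0$.

**(A1.Inf)** The law $P$ has a positive density $p\in C^2$ with $I(P)<\infty$, and $(\log p)''$ is bounded below. With $p_\theta=p(\cdot-\theta)$ and $s=-p'/p$,

$$\|p_\theta/p-1-\theta s\|_{L_2(P)}=O(\theta^2)\quad\text{as }\theta\to0 .$$

**(A2)** $\mathcal F_0\subset\Sigma(\beta^\star,C_0,M_0)$ for some $C_0,M_0$. For some $D$, its covering numbers in the supremum norm satisfy $\log\mathcal N(\delta)\le D\delta^{-1/(2\beta^\star)}$ for $0<\delta\le1$.

*Remark 1.* Assumption (A1.Inf) holds when $(\log p)''$ is bounded, as for the Gaussian, logistic and Student laws. Indeed, then $p_\theta/p=\exp(\theta s+O(\theta^2))$ uniformly, and integrating this relation shows that $s(\xi_1)$ has all exponential moments.

It also holds for $\xi=\xi'+\varsigma G$, where $\xi'$ is arbitrary, $G$ is an independent standard normal variable and $\varsigma>0$. In this case $(\log p)''\ge-\varsigma^{-2}$ and $(p_\theta/p)(\xi)=\mathbb E[e^{\theta G/\varsigma-\theta^2/(2\varsigma^2)}\mid\xi]$, so Jensen's inequality gives the expansion.

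The first theorem is the upper bound.

**Theorem 1.** *Let $\Delta_n$ be the test (4).*

- *Under (A1.Sup), $\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\Delta_n=1)\to0$.*
- *Under (A1.Sup) and (A2), for all $C,M,\varepsilon>0$ and every finite $I$ with $0<I\le I(P)$,*

$$\sup_{\beta\in\mathcal T}\ \sup_{f\in\Lambda_\beta((1+\varepsilon)\rho_n(\beta))}\mathbb P_f(\Delta_n=0)\to0 .$$

The second theorem shows that the constant cannot be lowered on any interval of smoothness, even by a test that knows $C$, $M$ and $P$. Its condition on $\tilde f_0$ is that of Gayraud and Pouet (2005).

**Theorem 2.** *Assume (A1.Inf) and (A2), and take $I=I(P)$. Suppose that some $\tilde f_0\in\mathcal F_0$ lies in $\Sigma(\beta,C',M')$ for all $\beta\in\mathcal T$, with $C'<C$ and $M'<M$. Then, for every $\varepsilon\in(0,1)$ and every interval $\mathcal T'\subset\mathcal T$ of positive length,*

$$\inf_\Delta\mathcal R_n(\Delta,\mathcal T',(1-\varepsilon)\rho_n)\to1 .$$

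Under the assumptions of both theorems, $A(\beta,C,I(P))$ is therefore the exact adaptive separation constant. The next result describes $\kappa_\beta$.

**Proposition 1.** *(i) The infimum in (2) is attained. The function $\beta\mapsto\kappa_\beta$ is bounded away from $0$ and $\infty$ on $\mathcal T$, and it is continuous on each set $\mathcal T\cap(\ell,\ell+1]$.*

*(ii) For every integer $k\ge1$, we have $\kappa^S_k<\kappa_k\le e_k^{-1/(2k)}\kappa_k^S$, where*

$$\kappa_k^S=\frac{2\pi(2k+1)}{(4k+1)^{1+1/(2k)}},\qquad e_k=\frac8{\pi^2}\sum_{j\ge1,\ j\text{ odd}}j^{-2k-2}.$$

Finally, with a larger entropy exponent even the rate can be lost.

**Proposition 2.** *Let the errors be standard Gaussian and let $r>1/(2\beta^\star)$. There exist $\gamma>0$ and a class $\mathcal F_0\subset\Sigma(\beta^\star,C,M)$, with $\log\mathcal N(\delta)\le\delta^{-r}$ for $0<\delta\le1$, such that*

$$\limsup_n\ \inf_\Delta\mathcal R_n(\Delta,\{\beta^\star\},n^\gamma v_n)=1 .$$

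## 5. Comments

*Value of the constant*

We have no closed form for $\kappa_\beta$. The number $\kappa^S_k$ is Ermakov's constant for the Sobolev constraint $\|f^{(k)}\|_2\le C$, in our normalization. Proposition 1 shows that the Hölder separation constant is strictly smaller than the Sobolev one, and that their ratio is at least $e_k^{1/(8k+2)}>0.98$. The constant is thus known within two percent at every integer. For Lipschitz alternatives,

$$1.165\,C^{1/5}I^{-2/5}<A(1,C,I)<1.189\,C^{1/5}I^{-2/5}.$$

*About the distribution of the errors*

Since $I(P)\ge\sigma^{-2}$, with equality only for Gaussian errors, the test improves on the Gaussian constant for every other law with the same variance. This is an analogue of adaptive estimation of location (Stone 1975). If $I(P)=\infty$, the test is consistent at every positive multiple of $v_n$. The convergence of the second type error is proved for each fixed $P$, not uniformly in $P$.

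We do not claim the lower bound for a known irregular law. However, convolution does not increase the Fisher information. By Remark 1, for any $P$ with $I(P)<\infty$, the lower bound with the constant $A(\beta,C,I(P))$ holds once an arbitrarily small Gaussian component is added to the errors.

*About the entropy of the null hypothesis*

Gayraud and Pouet (2005) assume $\log\mathcal N(\delta)\le\delta^{-r}$ with a bound on $r$ that depends on the tails. In the most favorable case it reads

$$r<\frac{\beta_\star(4\beta^\star+1)}{2\beta^\star(4\beta_\star+1)},$$

and this is always below $1/2$. For $\beta^\star\le1$, (A2) is therefore weaker than their condition. It allows exponents close to $2$ when $\beta^\star$ is close to $1/4$.

For large smoothness their bound can exceed $1/(2\beta^\star)$. It allows, for example, $r=1/3$ when $\mathcal T=[2,3]$. Proposition 2 shows that their Theorem 1 then needs the additional restriction $r\le1/(2\beta^\star)$. In the proof of their Lemma 2, the Bernstein exponent is the smaller of two terms, and the term of order $n^{1/(4\beta+1)}$ is not compared with the entropy.

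*Calculation of the test*

The results are asymptotic and $t_n$ grows very slowly. We make no claim about the behavior of (4) at moderate sample sizes, or about the cost of minimizing over a general class $\mathcal F_0$.

## 6. Proofs

The letter $c$ denotes positive constants that may change from line to line. They may depend on quantities that have been fixed, but not on $n,\beta,f,f_0$ or the bandwidth. The terms $o(1)$ are uniform in the same sense, and $n$ is large.

If $X$ is stationary with paths in $H(\beta,L)$ and $0<R_X(0)<\infty$, then

$$\int R_X^2\ge\kappa_\beta L^{-1/\beta}R_X(0)^{2+1/(2\beta)}.\tag{5}$$

To see this, apply (2) to $X(w\,\cdot)/\sqrt{R_X(0)}$ with $Lw^\beta=\sqrt{R_X(0)}$.

We begin with three analytic lemmas. Proposition 1 is deduced from them alone, so it may be used in all other proofs.

**Lemma 1.** *Let $\beta\in\mathcal T$ and let $g\in H(\beta,L)$ on an interval $J$ of length $w$. Put $\nu=w^{-1/2}\|g\|_{L_2(J)}+Lw^\beta$. For $x,y\in J$ and $j\le\ell$,*

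$$w^j|g^{(j)}(x)|\le c\nu,\qquad |g(x)-g(y)|\le c\nu\,(|x-y|/w)^{1/4},$$

*where $c$ depends only on $\beta^\star$.*

A *$\beta$-block* is a function $W\in C^\ell(\mathbb R)$ that vanishes outside $[0,1]$, belongs to $H(\beta,1)$ on $[0,1]$, and satisfies $|W^{(\ell)}(u)|\le\min(u,1-u)$ there. We use three properties of blocks.

- The derivatives of orders $0,\dots,\ell$ of a block are bounded by $1/2$, and the $\beta$-blocks are equicontinuous.
- A $\beta$-block is a $\beta'$-block whenever $\ell<\beta'\le\beta$.
- Any sum $\sum_{l\in\mathbb Z}\pm W_l(\cdot-l)$ of $\beta$-blocks lies in $H(\beta,1)$. Indeed, at points $x,y$ of different cells its $\ell$-th derivatives differ by at most $\min(|x-y|,1)$.

For a random block $W$ with independent copy $W'$, put $\tau(W)=\mathbb E\|W\|_2^2$ and $\Gamma(W)=\mathbb E\langle W,W'\rangle^2$.

**Lemma 2.** *We have $\kappa_\beta=\inf\Gamma(W)/\tau(W)^{2+1/(2\beta)}$, the infimum being over random $\beta$-blocks with $\tau(W)>0$.*

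For $\alpha\in[0,1]$, let $\mathcal X_{\ell,\alpha}$ be the set of continuous stationary processes with $R_X(0)=1$ such that, for all $d>0$, the $\ell$-th distributional derivative of $X(\cdot+d)-X$ is a function bounded by $d^\alpha$. If $\alpha>0$, this set is $\mathcal X_{\ell+\alpha}$, as follows from mollification, Lemma 1 and the Arzelà–Ascoli theorem. The case $\alpha=0$ is needed for uniformity just above the integers.

**Lemma 3.** *Let $\beta_j=\ell+\alpha_j\in\mathcal T$, with $\ell$ fixed, $\alpha_j\in(0,1]$ and $\alpha_j\to\alpha\in[0,1]$.*

*(a) If $X\in\mathcal X_{\ell,\alpha}$, then $\limsup_j\kappa_{\beta_j}\le\int R_X^2$.*

*(b) Let $X_j$ be stationary with $R_{X_j}(0)=1$, and let $N_j\to\infty$. Suppose that $X_j\in H(\beta_j,1)$ on $[-N_j,N_j]$ on an event $E_j$, and that $\mathbb E[(1+X_j(t)^2)\mathbb I_{E_j^c}]\to0$ for each $t$. Then, along a subsequence, $R_{X_j}$ converges pointwise to an even continuous function $R$. Either $\int R^2=\infty$, or $R=R_X$ for some $X\in\mathcal X_{\ell,\alpha}$.*

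### 6.1. Proof of Theorem 1

*The first type error.* Under $\mathbb P_{f_0}$, rejection implies $T(f_0)\ge1$. Kolmogorov's inequality gives $\mathbb P_{f_0}(T_0(f_0)\ge1)\le\sigma^2/\log^2n$.

Take $(K,\psi,h)\in\mathcal K_n\times\Psi_n\times\mathcal H_n$; the constants below do not depend on this triple. Put $\lambda=\lambda_n(h)\le3t_n$ and $\delta_n=(\log n)^{-1/3}$. Let $B$ be the matrix of the form $n\sqrt h\,Q_{K,h}$. It is symmetric with zero diagonal. Since $\int K^2=1$ and $K^2$ has total variation at most $4t_n^3$,

$$\sum_jB_{ij}^2\le\frac1n\Big(1+\frac{4t_n^3}{\log n}\Big),\qquad \|B\|_{op}\le\max_i\sum_j|B_{ij}|\le\frac{2t_n^2}{\sqrt{\log n}}.\tag{6}$$

Let $w_i=\psi(\xi_i)-\mathbb E\psi(\xi_i)$ and $v_0=\mathbb Ew_1^2\le1$. Let $G$ have i.i.d. $N(0,v_0)$ coordinates. The Gaussian chaos inequality (Boucheron, Lugosi and Massart 2013, Example 2.12) states that

$$\mathbb P\big(G^\top BG>2v_0(\|B\|_F\sqrt x+\|B\|_{op}\,x)\big)\le e^{-x},\qquad x>0.$$

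With $x=\lambda^2/4$ and (6), it gives $\mathbb P(G^\top BG>v_0\lambda+\delta_n)\le e^{-\lambda^2/4}$.

We pass from $G$ to $w$ by Lindeberg's method, as in Mossel, O'Donnell and Oleszkiewicz (2010). Take $\varphi$ with values in $[0,1]$, equal to $0$ below $v_0\lambda+\delta_n$ and to $1$ above $v_0\lambda+2\delta_n$, with $|\varphi'''|\le c\delta_n^{-3}$. Replace the coordinates one at a time.

The quadratic form is affine in the $i$-th coordinate, with a slope independent of that coordinate. By (6), the slope has fourth moment at most $cn^{-2}$. The first two moments of $w_i$ and $G_i$ agree. By Taylor's formula, each replacement therefore changes the expectation of $\varphi$ by at most $c\delta_n^{-3}n^{-3/2}$. Hence

$$\mathbb P(w^\top Bw\ge v_0\lambda+2\delta_n)\le e^{-\lambda^2/4}+cn^{-1/2}\log n .$$

By Hoeffding's inequality, outside an event of probability $ce^{-2t_n^2}=c(\log n)^{-2}$,

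$$|\bar w|\le\frac{2t_n}{\sqrt n},\qquad|\mathbf 1^\top Bw|\le2t_n\sqrt n\,\|B\|_{op},\qquad\|z\|_n^2\ge v_0-\frac{2t_n}{\sqrt n}.$$

The numerator of $T_{K,\psi,h}(f_0)$ is then at most $w^\top Bw+12t_n^2\|B\|_{op}\le w^\top Bw+\delta_n$. The denominator is at least $v_0\lambda+3\delta_n$. Thus

$$\mathbb P_{f_0}(T_{K,\psi,h}(f_0)\ge1)\le e^{-\lambda^2/4}+c(\log n)^{-2}.$$

There are at most $t_n^2$ pairs $(K,\psi)$, $ct_n$ special bandwidths and $c\log n$ other bandwidths. These probabilities therefore sum to at most

$$ct_n^2\big(t_ne^{-t_n/4}+e^{-t_n^{3/2}}+1/\log n\big),$$

which tends to zero.

*The second type error.* We need a deterministic bound on the signal and a uniform bound on the noise.

**Lemma 4.** *For $\eta\in(0,1)$ and $L>0$ there is an integer $j$ with the following property. Let $\beta\in\mathcal T$, $h\le1/j$ and $nh\ge j$. Let $g$ belong to $H(\beta,L)$ on every subinterval of $[0,1]$ of length at most $\sqrt h$, and let $h^\beta\le\|g\|_2<(2h)^\beta$. Then $\|g\|_n\le2\|g\|_2$ and*

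$$\max_{k\le j}\sqrt h\,Q_{K_k,h}(g)\ge(1-\eta)\sqrt{\kappa_\beta}\,L^{-1/(2\beta)}\|g\|_2^{2+1/(2\beta)}.$$

**Lemma 5.** *Assume (A2) and put $r=1/(2\beta^\star)$. Fix a kernel $K$ and a score $\psi$, and let $a=\mathbb E\psi'(\xi_1)$. For $h\in\mathcal H_n$, put $F_{K,h}(g)=Q_{K,h}(z-\bar z\mathbf 1)$, where $z_i=\psi(\xi_i+g(x_i))$. Let $\rho,\gamma\in(0,1]$. Suppose that all members of a set $\mathcal G\subset f-\mathcal F_0$ satisfy $\|g\|_n\le\rho$, $\|g\|_\infty\le\gamma$ and $|\bar g|\le\gamma\rho$. Then*

$$\mathbb E\sup_{g\in\mathcal G}|F_{K,h}(g)-a^2Q_{K,h}(g)|\le c\Big(\frac1{n\sqrt h}+\frac{\rho^{1-r/2}}{\sqrt n}+\gamma\rho^2\Big).$$

Choose $\eta\in(0,1)$ such that

$$(1-\eta)^3(1+\eta)^{-2}(1+\varepsilon)^2>1.\tag{7}$$

By (1), some score $\psi$ of our sequence satisfies $v:=\mathbb E\psi(\xi_1)^2>0$ and $a^2/v\ge(1-\eta)I$. Fix this score. Let $\beta\in\mathcal T$ and $f\in\Lambda_\beta((1+\varepsilon)\rho_n(\beta))$.

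(a) *Reduction to small differences.* Put $b=\min(\ell+1,\beta^\star)\in\mathcal B$. By (A2) and Lemma 1, $\mathcal F_0\subset H(b,c)$. Thus every $g=f-f_0$ satisfies

$$g\in H(\beta,\,C+cd^{\,b-\beta})\quad\text{on intervals of length at most }d\le1.\tag{8}$$

In particular, $g\in H(\beta,L_1)$ on $[0,1]$ for a constant $L_1$. By Lemma 1, $|g(x)-g(y)|\le c|x-y|^{1/4}$.

With probability tending to one, $\max_k|\sum_{i\le k}\xi_i|\le\sqrt n\log n$. On this event, $T_0(f_0)\ge1$ unless $g$ belongs to the deterministic set

$$\mathcal G=\Big\{g\in f-\mathcal F_0:\ \max_k\Big|\sum_{i\le k}g(x_i)\Big|\le2\sqrt n\log n\Big\}.$$

For $g\in\mathcal G$, averaging over $k=\lceil n^{3/5}\rceil$ consecutive design points gives

$$\|g\|_\infty\le4k^{-1}\sqrt n\log n+c(k/n)^{1/4}\le n^{-1/11}.$$

(b) *Uniform control of the noise.* For each power of two $h$, let

$$\mathcal G_h=\{g\in\mathcal G:h^\beta\le\|g\|_2<(2h)^\beta\},\qquad u_h=nh^{2\beta+1/2}.$$

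If $\mathcal G_h$ is nonempty, then (3) and step (a) give

$$u_h\ge ct_n,\qquad n^{-2/(4\beta_\star+1)}\le h\le n^{-1/(11\beta^\star)}.\tag{9}$$

Since $\beta_\star>1/4$, it follows that $h\in\mathcal H_n$.

Take $j$ large enough for Lemma 4 with both $L=L_1$ and $L=(1+\eta)C$. For large $n$, the kernels $K_1,\dots,K_j$ are in $\mathcal K_n$ and $\psi\in\Psi_n$.

Apply Lemma 5 to $\mathcal G_h$ with $\rho=2(2h)^\beta$. We have $|\bar g|\le2n^{-1/2}\log n$ and $\rho\ge n^{-2\beta^\star/(4\beta^\star+1)}$, so we may take $\gamma=n^{-c}$. Since $r\le1/(2\beta)$, we also have $n\rho^{2+r}\ge u_h$. Therefore

$$\mathbb E\max_{k\le j}\sup_{g\in\mathcal G_h}\frac{|F_{K_k,h}(g)-a^2Q_{K_k,h}(g)|}{\|g\|_2^2}\le c\,(u_h^{-1/2}+\gamma).$$

The $u_h$ form a geometric sequence, so the sum over $h$ is at most $ct_n^{-1/2}$. By Markov's inequality, with probability tending to one, all these ratios are at most $t_n^{-1/4}$. Moreover, uniformly on $\mathcal G$,

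$$\|z\|_n^2\le n^{-1}\sum_i\psi(\xi_i)^2+cn^{-1/11}=v+o_{\mathbb P}(1).$$

Combine these bounds with Lemma 4 and with $\sqrt h\le\|g\|_2^{1/(2\beta)}$. With probability tending to one, for all $h$ and all $g=f-f_0\in\mathcal G_h$,

$$\lambda_n(h)\,T(f_0)\ge(1-\eta)^3\,nI\sqrt{\kappa_\beta}\,L^{-1/(2\beta)}\|g\|_2^{2+1/(2\beta)}.\tag{10}$$

This holds with $L=L_1$. It also holds with $L=(1+\eta)C$ whenever $g$ has that Hölder constant on intervals of length at most $\sqrt h$.

(c) *Comparison with the threshold.* Suppose first that $h$ is special or that $u_h\ge t_n^2$. With $L=L_1$, the right side of (10) is at least $cu_h$. In both cases this exceeds $\lambda_n(h)$, by (9) in the first case.

Suppose now that $h$ is not special and that $u_h<t_n^2$. Then

$$0\le\log h+\frac{2\log n}{4\beta+1}=\frac{2\log u_h}{4\beta+1}\le2\log t_n .$$

Because $h$ is not special,

$$2(b-\beta)\log n\ge\Big(\frac2{4\beta+1}-\frac2{4b+1}\Big)\log n\ge t_n-2\log t_n .$$

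By (9), $h^{(b-\beta)/2}\le e^{-ct_n}$, so (8) allows $L=(1+\eta)C$. By (3), the right side of (10) is then at least $2t_n$ times the left side of (7). This exceeds $2t_n+\sqrt{t_n}$.

Thus, with probability tending to one uniformly in $\beta$ and $f$, we have $T(f_0)\ge1$ for every $f_0\in\mathcal F_0$. ∎

### 6.2. Proof of Theorem 2

We mix product priors over many scales and truncate the likelihood ratios, following the scheme of Ingster and Suslina (2003). The usual bump with a random sign is replaced by a nearly optimal random block.

*First, we construct the priors.* Fix $q$ with $\max(1/2,1-\varepsilon)<q<1$, and a non-integer $\beta_0$ in the interior of $\mathcal T'$. Let $\ell$ be its integer part. By Lemma 2, there is a random $\beta_0$-block $W$ such that $\tau=\tau(W)$ and $\Gamma=\Gamma(W)$ satisfy

$$\Gamma<q^{-1}\kappa_\beta\,\tau^{2+1/(2\beta)}\tag{11}$$

at $\beta=\beta_0$. Multiplying by a random sign, we may assume that $W$ is symmetric. By continuity, (11) holds on an interval $[\beta_1,\beta_0]\subset\mathcal T'$. We choose it so that $\ell<\beta_1<\beta_0$ and $(4\beta_0+1)/(4\beta_1+1)<6/5$.

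The function $m_n(\beta)=(C\sqrt\tau/\rho_n(\beta))^{1/\beta}$ is continuous on this interval and of order $(n/t_n)^{2/(4\beta+1)}$. Let $\mathcal M$ be the set of powers of $2^{\lceil t_n\rceil}$ between $m_n(\beta_0)$ and $m_n(\beta_1)$. Then $|\mathcal M|\asymp(\log n)/t_n$.

For $m\in\mathcal M$, choose $\beta(m)\in[\beta_1,\beta_0]$ with $m_n(\beta(m))=m$, and put

$$a_m=qCm^{-\beta(m)}=\frac{q\rho_n(\beta(m))}{\sqrt\tau},\qquad\theta(x)=a_m\sum_{l=1}^mW_l(mx-l+1).$$

Here the $W_l$ are independent copies of $W$. Let $\pi_m$ be the law of $\theta$. By (3) and (11),

$$\frac{I^2n^2a_m^4\Gamma}{2m}\le2q^3t_n^2,\qquad a_m^2\asymp\frac{t_n\sqrt m}n.\tag{12}$$

Let $\underline m$ and $\overline m$ be the extreme elements of $\mathcal M$, and let $\bar a=\max a_m$. We have $\overline m\le\underline m^{6/5}$ and $\overline m\le n^{1-c}$. Hence (12) gives

$$n\bar a^4+\frac{n^2\bar a^5}{\underline m}+\frac{n^3\bar a^6}{\underline m^2}+\frac{n\bar a^2}{\underline m}\to0.\tag{13}$$

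*Second, we check that $\tilde f_0+\theta\in\Sigma(\beta,C,M)$ for $\beta=\beta(m)$.* We have $\theta\in H(\beta,qC)$ and $\max_{j\le\ell}\|\theta^{(j)}\|_\infty\le Cm^{\ell-\beta_1}\to0$. The bounds involving $M$ follow.

Choose $\beta_2\in\mathcal T\cap(\beta_0,\ell+1)$, and $d\in(0,1]$ with $C'd^{\beta_2-\beta_0}\le(1-q)C$. For $|x-y|\le d$, the Hölder inequality with constant $C$ follows from $\tilde f_0\in H(\beta_2,C')$. For $|x-y|>d$, it follows from $\tilde f_0\in H(\beta,C')$ and $2\|\theta^{(\ell)}\|_\infty\le(C-C')d$.

*Third, we check the separation.* Fix a small $\eta>0$. For a fixed function $g$, the quantity $\langle\theta,g\rangle$ is a sum of $m$ independent centered terms. The $l$-th term is bounded by $a_mm^{-1/2}\|g\|_{L_2(J_l)}$, where $J_l=((l-1)/m,l/m]$. Hoeffding's inequality gives

$$\pi_m\big(\langle\theta,g\rangle>\eta a_m\|g\|_2\big)\le e^{-\eta^2m/2}.$$

By (A2), $\mathcal F_0-\tilde f_0$ has an $\eta a_m$-net with at most $e^{c\sqrt m}$ elements. By Chebyshev's inequality, $\|\theta\|_2^2\ge a_m^2(\tau-\eta)$ with probability tending to one. So, with probability tending to one, every $g$ in the net satisfies

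$$\|\theta-g\|_2^2\ge\|\theta\|_2^2-2\eta a_m\|g\|_2+\|g\|_2^2\ge a_m^2(\tau-\eta-\eta^2).$$

The distance from $\tilde f_0+\theta$ to $\mathcal F_0$ is then at least $a_m(\sqrt{\tau-\eta-\eta^2}-\eta)$. Since $q>1-\varepsilon$, a small enough $\eta$ gives

$$\min_{m\in\mathcal M}\pi_m\Big(\tilde f_0+\theta\in\Lambda_{\beta(m)}\big((1-\varepsilon)\rho_n(\beta(m))\big)\Big)\to1.\tag{14}$$

*Fourth, we bound second moments.* Write $\mathbb E_0$ for expectation under $\tilde f_0$, and $\theta_i=\theta(x_i)$. The likelihood ratio of the $\pi_m$-mixture is

$$Z_m=\prod_{l=1}^mZ_{m,l},\qquad Z_{m,l}=\int\prod_{x_i\in J_l}\frac{p_{\theta_i}}p\big(Y_i-\tilde f_0(x_i)\big)\,d\pi_m(\theta).$$

Under $\tilde f_0$ the factors are independent with mean one.

For small real $u,u'$, put $\zeta_u=p_u/p-1-us$. With inner products in $L_2(P)$,

$$k(u,u'):=\int\frac{p_up_{u'}}p-1=Iuu'+u\langle s,\zeta_{u'}\rangle+u'\langle s,\zeta_u\rangle+\langle\zeta_u,\zeta_{u'}\rangle,$$

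and $\|\zeta_u\|_{L_2(P)}\le cu^2$ by (A1.Inf).

Let $m\le m'$ be in $\mathcal M$, so that $m$ divides $m'$. Let $\theta\sim\pi_m$ and $\theta'\sim\pi_{m'}$ be independent. The restrictions of the pair $(\theta,\theta')$ to the $m$ cells $J_l$ are independent. Hence

$$\mathbb E_0Z_mZ_{m'}=\prod_{l=1}^m(1+d_l),\qquad1+d_l=\mathbb E\prod_{x_i\in J_l}\big(1+k(\theta_i,\theta_i')\big)\le\mathbb Ee^{S_l},$$

where $S_l=\sum_{x_i\in J_l}k(\theta_i,\theta'_i)$.

Put $N=n/m$ and $V_l=\sum_{x_i\in J_l}\theta_i\theta_i'$. Since $\theta_i$ and $\theta_i'$ are independent and centered, the expansion of $k$ gives

$$|S_l|\le cN\bar a^2,\qquad|\mathbb ES_l|\le cN\bar a^4,\qquad\mathbb ES_l^2\le I^2\,\mathbb EV_l^2+cN^2\bar a^5 .$$

Expanding the exponential and using (13), we obtain

$$\sum_ld_l\le\frac{I^2}2\sum_l\mathbb EV_l^2+o(1).$$

Suppose that $m'>m$. Given $\theta$, the contributions of the $m'$ fine cells to the $V_l$ are independent and centered. By (12),

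$$\sum_l\mathbb EV_l^2\le cm'(n/m')^2a_m^2a_{m'}^2\le ct_n^2\sqrt{m/m'}\le ct_n^22^{-t_n/2}.$$

Therefore

$$\mathbb E_0Z_mZ_{m'}\le1+o(1)\qquad(m\ne m').\tag{15}$$

Suppose that $m'=m$. The blocks are equicontinuous and $N\to\infty$, so $V_l=Na_m^2(\langle W_l,W_l'\rangle+o(1))$ uniformly. In this case $d_l=\mathrm{Var}_0Z_{m,l}$, and (12) yields

$$\sum_l\mathrm{Var}_0Z_{m,l}\le(2q^3+o(1))\,t_n^2.\tag{16}$$

*Fifth, we truncate.* The lower bound on $(\log p)''$ gives $\log(p_u/p)\ge us-cu^2$. By Jensen's inequality and the symmetry of $W$,

$$Z_{m,l}\ge e^{-cN\bar a^2}=1-o(1)$$

for every value of the data. On this range, the second derivative of $x^{1/q}$ is at most $(1+o(1))q^{-1}(q^{-1}-1)$, because $1<1/q<2$. Taylor's formula at $x=1$, independence and (16) give

$$\mathbb E_0Z_m^{1/q}\le\exp\big\{(q^{-1}-1)(q^2+o(1))\,t_n^2\big\}.$$

Consequently,

$$\mathbb E_0Z_m\mathbb I\{Z_m>e^{qt_n^2}\}\le\exp\big\{(q^{-1}-1)(q^2-q+o(1))\,t_n^2\big\}\to0 .$$

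Let $\bar Z=|\mathcal M|^{-1}\sum_mZ_m\mathbb I\{Z_m\le e^{qt_n^2}\}$. Then $\mathbb E_0\bar Z\to1$, and (15) gives

$$\mathbb E_0\bar Z^2\le\frac{(\log n)^q}{|\mathcal M|}+1+o(1)=1+o(1).$$

Thus $\mathbb E_0|\bar Z-1|\to0$. By (14), every test $\Delta$ satisfies

$$\mathcal R_n(\Delta,\mathcal T',(1-\varepsilon)\rho_n)\ge\mathbb E_0\Delta+\mathbb E_0\bar Z(1-\Delta)-o(1)\ge1-o(1).$$

A constant test has risk one, which completes the proof. ∎

### 6.3. Proof of Proposition 1

(i) A small multiple of a nonzero function in $C_c^\infty(0,1)$ is a $\beta$-block for all $\beta\in\mathcal T$. Lemma 2 then bounds $\kappa_\beta$ from above. For $X\in\mathcal X_\beta$, Lemma 1 on $[0,1]$ gives $1-R_X(t)\le c|t|^{1/2}$ for $|t|\le1$. This bounds $\kappa_\beta$ from below.

Let $\beta_j\to\beta$ within $\mathcal T\cap(\ell,\ell+1]$. Lemma 3(a) gives $\limsup\kappa_{\beta_j}\le\kappa_\beta$. For the converse, pass to a subsequence realizing $\liminf\kappa_{\beta_j}$, and take $X_j\in\mathcal X_{\beta_j}$ with $\int R_{X_j}^2\le\kappa_{\beta_j}+1/j$. Lemma 3(b) and Fatou's lemma give $X\in\mathcal X_\beta$ with $\int R_X^2\le\liminf\kappa_{\beta_j}$. This proves continuity. With $\beta_j\equiv\beta$ it proves attainment.

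(ii) Let $S^*(\omega)=c_k\big(1-\omega^{2k}/(4k+1)\big)_+$, normalized to be a probability density. Direct integration gives

$$\int\omega^{2k}S^*=1,\qquad \int S^{*2}=\frac{4kc_k}{4k+1},\qquad2\pi\int S^{*2}=\kappa^S_k .$$

Let $X$ attain $\kappa_k$. Since $R_X\in L_2$, we have $R_X(t)=\int e^{it\omega}S(\omega)d\omega$ for a probability density $S$, and $\kappa_k=2\pi\int S^2$. The $k$-th differences of $X$ with step $d$ are bounded by $d^k$. Letting $d\to0$ and using Fatou's lemma gives $\int\omega^{2k}S\le1$. Hence

$$\int SS^*\ge c_k\int\Big(1-\frac{\omega^{2k}}{4k+1}\Big)S\ge\int S^{*2}.$$

It follows that $\kappa_k\ge\kappa_k^S+2\pi\int(S-S^*)^2$.

Suppose that $S=S^*$. The spectrum is then compact, so the paths are smooth, and $\mathbb EX^{(k)}(t)^2=1$. Since $|X^{(k)}|\le1$, the process $X^{(k)}$ is constant in time, equal to $\pm1$. This is impossible, because it has the spectral density $\omega^{2k}S^*$. Thus $\kappa_k>\kappa_k^S$.

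For the upper bound, take the Euler spline

$$\mathcal E(u)=\frac4\pi\sum_{j\text{ odd}}j^{-k-1}\sin(ju-k\pi/2),$$

whose $k$-th derivative is $\operatorname{sign}(\sin u)$ almost everywhere. Let $U$ be uniform on $[0,2\pi]$, and let $\Omega$ be independent of $U$ with density $\omega^{2k}S^*(\omega)$. The process $X(t)=\Omega^{-k}\mathcal E(\Omega t+U)$ is stationary with paths in $H(k,1)$. With $R^*(t)=\int e^{it\omega}S^*(\omega)d\omega$,

$$R_X(t)=\frac8{\pi^2}\sum_{j\text{ odd}}j^{-2k-2}R^*(jt).$$

So $R_X(0)=e_k$, and $\int R_X^2\le e_k^2\kappa_k^S$ by the triangle inequality. Now apply (5). ∎

### 6.4. Proof of Proposition 2

We use the random covering idea of Wyner (1975). We may assume that $r\le1/\beta^\star$. Put $b=1/r\in[\beta^\star,2\beta^\star)$ and fix a nonzero $\beta^\star$-block $\phi$. For $m=2,4,8,\dots$ and $\omega\in\{-1,1\}^m$, let

$$f_\omega(x)=c_1m^{-b}\sum_{l=1}^m\omega_l\,\phi(mx-l+1).$$

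Choose $c_1\le\min(C,M,1/8)$ with $2c_1^r\le1$. Then $f_\omega\in\Sigma(\beta^\star,C,M)$, and $\|f_\omega\|_2=\varrho_m:=c_1m^{-b}\|\phi\|_2$.

Take $n=\lfloor m^{2b+1}\rfloor$. For this family, the data reduce by sufficiency to independent variables $y_l\sim N(\mu_l\omega_l,1)$ with $\mu_l^2\le c_1^2$. Let $\bar{\mathbb P}$ be the mixture over uniform $\omega$. Then

$$2^{-m}\sum_\omega\bar{\mathbb E}\Big(\frac{d\mathbb P_{f_\omega}}{d\bar{\mathbb P}}\Big)^2=\prod_l\big(1+\bar{\mathbb E}\tanh^2(\mu_ly_l)\big)\le e^{2c_1^2m}\le e^{m/32}.$$

Draw $\lceil e^{m/16}\rceil$ independent uniform sign vectors. The expected $\chi^2$-divergence of the average of their laws from $\bar{\mathbb P}$ is at most $e^{-m/32}$. Fix a list $\Omega_m$ that achieves this bound, and put

$$\mathcal F_0=\{0\}\cup\bigcup_m\{f_\omega:\omega\in\Omega_m\}.$$

The levels $m\ge x:=(c_1/\delta)^r$ lie within $\delta$ of zero. Hence $\mathcal N(\delta)\le1+\sum_{m<x}2^m\le e^{2x}\le\exp(\delta^{-r})$.

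By Hoeffding's inequality, a uniform $\omega$ lies within Hamming distance $m/4$ of $\Omega_m$ with probability at most $\lceil e^{m/16}\rceil e^{-m/8}\to0$. Otherwise $f_\omega$ is at distance at least $\varrho_m$ from level $m$ of $\mathcal F_0$. By comparison of norms, it is at distance at least $(1-2^{-b})\varrho_m$ from the rest of $\mathcal F_0$.

Thus a mixture over $\mathcal F_0$ and a mixture over $\Lambda_{\beta^\star}((1-2^{-b})\varrho_m)$ are both within $o(1)$ of $\bar{\mathbb P}$ in total variation. The result follows, since $\varrho_m\asymp n^{-b/(2b+1)}$ and $b/(2b+1)<2\beta^\star/(4\beta^\star+1)$. ∎

## Appendix

*Proof of Lemma 1.* By scaling, take $J=[0,1]$. Write $g$ as its Taylor polynomial of degree $\ell$ at $0$ plus a remainder. The derivatives of the remainder up to order $\ell$ are bounded by $L$. The polynomial therefore has $L_2$-norm at most $\nu$. Equivalence of norms on polynomials of degree at most $\ell$ gives the first bound. The second follows from the bound on $g'$ if $\ell\ge1$, and from $\beta>1/4$ if $\ell=0$. ∎

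*Proof of Lemma 2.* Given $W$, let $X(t)=\sum_{l\in\mathbb Z}\epsilon_lW_l(t+U-l)$. Here the $W_l$ are copies of $W$, the $\epsilon_l$ are random signs, $U$ is uniform on $[0,1]$, and all are independent. The process is stationary with paths in $H(\beta,1)$, and

$$R_X(t)=\int_0^1\mathbb E[W(u)W(u+t)]\,du .$$

Thus $R_X(0)=\tau(W)$. By the Cauchy–Schwarz inequality,

$$\int R_X^2\le\iint(\mathbb E[W(u)W(u')])^2du\,du'=\Gamma(W).$$

By (5), $\kappa_\beta$ is at most the infimum over blocks.

Conversely, let $X\in\mathcal X_\beta$ and $\eta\in(0,1)$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\|\chi\|_2^2\ge1-\eta$. Put $V(u)=N^{-\beta}X(Nu)$ on $[0,1]$. Then $V\in H(\beta,1)$ and $\mathbb E\|V\|_2^2=N^{-2\beta}$. By Lemma 1, for each $w\in(0,1]$,

$$\zeta:=\max_{j\le\ell}\|V^{(j)}\|_\infty\le c\,(w^{-\ell-1/2}\|V\|_2+w^\alpha).$$

Hence $\zeta\to0$ in probability as $N\to\infty$.

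By Leibniz's rule, $\chi V\in H(\beta,1+c_\chi\zeta)$ and $|(\chi V)^{(\ell)}(u)|\le c_\chi\zeta\min(u,1-u)$. Therefore

$$W=(1+\eta)^{-1}\chi V\,\mathbb I\{c_\chi\zeta\le\eta\}$$

is a random $\beta$-block. The variables $X(t)^2$ are identically distributed and integrable, hence uniformly integrable. So $N^{2\beta}\tau(W)\to(1+\eta)^{-2}\|\chi\|_2^2$. Dropping the indicator gives

$$\Gamma(W)\le N^{-4\beta}\int_0^1\!\!\int_0^1R_X(N(u-u'))^2du\,du'\le N^{-4\beta-1}\int R_X^2 .$$

The powers of $N$ cancel in $\Gamma(W)/\tau(W)^{2+1/(2\beta)}$. Let $N\to\infty$ and then $\eta\to0$. ∎

*Proof of Lemma 3.* (a) We treat separately the indices with $\alpha_j\le\alpha$ and those with $\alpha_j>\alpha$.

In the first case $\alpha>0$, and every $(\ell+\alpha)$-block is a $\beta_j$-block. Lemma 2 gives $\limsup\kappa_{\beta_j}\le\kappa_{\ell+\alpha}\le\int R_X^2$.

In the second case, put $\delta=\alpha_j-\alpha$ and $X_\delta=\delta^{-1}\int_0^\delta X(\cdot+u)du$. The derivative of order $\ell+1$ of $X_\delta$ is bounded by $\delta^{\alpha-1}$. The increments of $X_\delta^{(\ell)}$ over a distance $d$ are therefore at most

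$$\min(d^\alpha,\,d\,\delta^{\alpha-1})\le\delta^{-\delta}d^{\alpha_j}.$$

So $X_\delta$ has paths in $H(\beta_j,\delta^{-\delta})$. The function $R_{X_\delta}$ is the convolution of $R_X$ with a probability density on $[-\delta,\delta]$. Also $R_X$ is continuous, by continuity of the paths and uniform integrability. Thus $\int R_{X_\delta}^2\le\int R_X^2$ and $R_{X_\delta}(0)\to1$. Since $\delta^{-\delta}\to1$, the claim follows from (5).

(b) Let $\tilde X_j=X_j\mathbb I_{E_j}$ on $[-N_j,N_j]$, extended continuously by constants. For $1\le w\le N_j$ and $t,t'\in[-w,w]$, Lemma 1 gives

$$|\tilde X_j(t)-\tilde X_j(t')|\le c\,(V_{j,w}+w^{\beta^\star})\,(|t-t'|/w)^{1/4},\tag{17}$$

where $V_{j,w}^2=(2w)^{-1}\int_{-w}^w\tilde X_j^2$ has expectation at most one. As $\mathbb E\tilde X_j(0)^2\le1$, the sequence is tight in $C(\mathbb R)$.

Let $X$ be a limit in law along a subsequence. It is stationary because $\mathbb P(E_j)\to1$, and $R_X(0)\le1$ by Fatou's lemma. By Skorokhod's representation, we may regard the paths as converging locally uniformly. The bounds $d^{\alpha_j}$ on the $\ell$-th derivatives of the increments then pass to the limit in the sense of distributions.

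Fix $t$. By (17), for large $j$, the variable $(\tilde X_j(t)-\tilde X_j(0))^2$ is at most a constant depending on $w$ plus a variable with expectation at most $c(|t|/w)^{1/2}$. Since $w$ is arbitrarily large, these variables are uniformly integrable. The contribution of $E_j^c$ vanishes by assumption. Hence

$$1-R_{X_j}(t)=\tfrac12\mathbb E(X_j(t)-X_j(0))^2\to R_X(0)-R_X(t).$$

The limit of $R_{X_j}$ is thus $R=R_X+1-R_X(0)$. It is the Fourier transform of a probability measure with mass at least $1-R_X(0)$ at the origin. If $R\in L_2$, this measure has a density. Then $R_X(0)=1$, so $R=R_X$ and $X\in\mathcal X_{\ell,\alpha}$. ∎

*Proof of Lemma 4.* Suppose that the statement fails for every $j$, with data $(\beta_j,n_j,h_j,g_j)$. We mostly omit the index. Put

$$G=g/\|g\|_2,\qquad w=(\|g\|_2/L)^{1/\beta}.$$

Then $w\asymp h$, and $G\in H(\beta,w^{-\beta})$ on intervals of length at most $\sqrt h$. Passing to a subsequence, we may assume that $\ell$ is fixed, that $\alpha_j$ and $\kappa_{\beta_j}$ converge, and that $\vartheta_j=h/w\to\vartheta\in(0,\infty)$.

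(a) *Boundary.* Lemma 1 on intervals of length $w\log(1/w)$ gives

$$w\|G\|_\infty^2\le\frac c{\log(1/w)}+cw\,(\log(1/w))^{2\beta^\star}\to0.\tag{18}$$

(b) *Discretization.* Let $G^\circ=G(x_i)$ on $(x_i-1/n,x_i]$. Partition $[0,1]$ into intervals $J$ with endpoints on the grid and lengths between $h$ and $3h$. By Lemma 1,

$$\|G-G^\circ\|_2^2\le c(nh)^{-1/2}\sum_J\big(\|G\|_{L_2(J)}^2+|J|\big)\to0 .$$

In particular $\|G\|_n=\|G^\circ\|_2\to1$. So the first assertion of the lemma holds for large $j$.

Fix a kernel $K$. The quantity $Q_{K,h}(G)$ is the integral of $G^\circ(x)G^\circ(y)$ against a step kernel. The absolute difference between this step kernel and $h^{-1}K((x-y)/h)$ has integral at most $c/(nh)$ in either variable, the omitted diagonal cells included. By Schur's test,

$$Q_{K,h}(G)=\int_0^1\!\!\int_0^1h^{-1}K\Big(\frac{x-y}h\Big)G(x)G(y)\,dx\,dy+o(1).\tag{19}$$

(c) *Stationary limit.* Extend $G$ periodically from $(0,1]$ and put $X_j(t)=G(U+wt)$, with $U$ uniform on $[0,1]$. This process is stationary and $R_{X_j}(0)=1$.

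By (18), we can choose $N_j\to\infty$ with $2wN_j\le\sqrt h$ and $wN_j\|G\|_\infty^2\to0$. Lemma 3(b) applies with $E_j=\{wN_j<U<1-wN_j\}$. Together with Lemma 3(a), it gives a subsequence along which $R_{X_j}\to R$ pointwise, with

$$\int R^2\ge\lim\kappa_{\beta_j}.$$

Extending the integration in $y$ in (19) to $\mathbb R$, with the periodic $G$, changes the integral by $O(h\|G\|_\infty^2)=o(1)$. Since $|R_{X_j}|\le1$, dominated convergence yields

$$\sqrt{\vartheta_j}\,Q_{K,h}(G)=\int\vartheta_j^{-1/2}K(t/\vartheta_j)R_{X_j}(t)\,dt+o(1)\to\int\vartheta^{-1/2}K(t/\vartheta)R(t)\,dt .$$

For each $N$, the functions $\vartheta^{-1/2}K_k(\cdot/\vartheta)$ supported in $[-N,N]$ are dense among the even functions of unit norm in $L_2[-N,N]$. The supremum of the last integral over our kernels is therefore $(\int R^2)^{1/2}$, whether this is finite or not.

As $0<\lim\kappa_{\beta_j}<\infty$, some fixed $k$ satisfies $\sqrt{h/w}\,Q_{K_k,h}(G)\ge(1-\eta)\sqrt{\kappa_{\beta_j}}$ for all large $j$. Multiplying by $\sqrt w\,\|g\|_2^2$ gives the second assertion of the lemma for large $j$, a contradiction. ∎

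*Proof of Lemma 5.* Let $\mathsf Q$ be the matrix of $Q_{K,h}$, let $\Pi z=z-\bar z\mathbf 1$, and put $\mathsf A=\Pi\mathsf Q\Pi$. Write $F(g)=F_{K,h}(g)=z^\top\mathsf Az$. The absolute row sums of $\mathsf Q$ are at most $c/n$, so $|\mathsf A_{ij}-\mathsf Q_{ij}|\le c/n^2$. Consequently,

$$\max_i\sum_j|\mathsf A_{ij}|\le\frac cn,\qquad|\mathsf A_{ii}|\le\frac c{n^2},\qquad\|\mathsf A\|_F^2\le\frac c{n^2h}.\tag{20}$$

(a) *The value at zero.* Since $\mathsf A\mathbf 1=0$, the variables $\psi(\xi_i)$ may be centered in $F(0)$. They are bounded and independent, so (20) gives $\mathbb E|F(0)|\le c/(n\sqrt h)$.

(b) *The mean.* Put

$$\mu_i=\mathbb E\psi(\xi_1+g(x_i))-\mathbb E\psi(\xi_1)=ag(x_i)+O(g(x_i)^2).$$

By (20), $\mathbb EF(g)=Q_{K,h}(\Pi\mu)+O(1/n)$. Moreover,

$$\|\Pi\mu-ag\|_n\le c\|g\|_\infty\|g\|_n+|a\bar g|\le c\gamma\rho .$$

Since $\|\mathsf Q\|_{op}\le c/n$, we obtain $|\mathbb EF(g)-a^2Q_{K,h}(g)|\le c(\gamma\rho^2+1/n)$.

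(c) *The fluctuations.* Let $z,\tilde z$ correspond to $g,\tilde g$, and put $\delta_i=|g(x_i)-\tilde g(x_i)|$. Then

$$F(g)-F(\tilde g)=(z-\tilde z)^\top\mathsf A(z+\tilde z),\qquad|z_i-\tilde z_i|\le c\delta_i,\qquad|z_i+\tilde z_i|\le2 .$$

Changing $\xi_k$ alone changes this difference by at most $b_k=c(\delta_k/n+\sum_i|\mathsf A_{ik}|\delta_i)$. By (20) and Schur's test, $\sum_kb_k^2\le c\|g-\tilde g\|_n^2/n$.

The bounded differences inequality (Boucheron, Lugosi and Massart 2013, Theorem 6.2) states that such a function of independent variables, once centered, is sub-Gaussian with variance factor $\sum b_k^2/4$. Thus $F-\mathbb EF$ has sub-Gaussian increments for the metric $cn^{-1/2}\|\cdot\|_n$. It is also continuous in the vector $(g(x_i))_i$.

Dudley's inequality (ibid., Corollary 13.2) bounds the expected supremum of the increments of such a process by a constant times its entropy integral. Apply it to $\mathcal G\cup\{0\}$, using (A2), $\|\cdot\|_n\le\|\cdot\|_\infty$ and $r<2$:

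$$\mathbb E\sup_{g\in\mathcal G}\big|F(g)-\mathbb EF(g)-F(0)+\mathbb EF(0)\big|\le\frac c{\sqrt n}\int_0^{2\rho}\delta^{-r/2}d\delta\le\frac{c\,\rho^{1-r/2}}{\sqrt n}.$$

Adding the bounds in (a), (b) and (c) proves the lemma. ∎
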